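\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{\textbf{A sharp lower bound on the jumps of solutions of $G$-neutral stochastic functional differential equations with state-dependent delay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study scalar controlled neutral equations driven by $G$-Brownian motion with neutral term $\kappa X(t-r(X(t)))$. We assume bounded coefficients, nondegenerate noise, a smooth history that is not too steep, and a smooth delay $r$ with nonvanishing derivative and values in $[\tau_0,\tau]$, where $\tau<T\le 2\tau_0$. For every $\kappa\neq0$ and every relaxed control, no solution on $[0,T]$ is continuous. On each subinterval of $[\tau,T]$, the discontinuities of size at least $h$ add up to at least a constant times $\log(1/h)$ as $h\to0$. This order is exact: for Lipschitz coefficients we construct adapted c\`adl\`ag solutions with only $O(1/h)$ such jumps, as for a Cauchy process. They are not unique. For additive noise without drift, the Euler--Maruyama scheme obeys a corresponding lower bound. Classical Brownian motion is included.
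\end{abstract}

\section{Introduction}

Noise whose volatility is only known to lie in an interval is modelled by the $G$-Brownian motion $B$ of Peng \cite{peng}; see also \cite{dhp}. Neutral stochastic functional differential equations driven by $B$ ($G$-NSFDEs) were studied in \cite{faiz}. As in the classical theory \cite{mao}, the basic hypothesis is that the neutral term is a contraction. Following \cite{rc}, Elgroud, Boutabia, Redjil and Kebiri \cite{ebrk} considered relaxed controls for the scalar equation
\begin{equation}\label{source}
d[X(t)-Q(t,X_t)]=b(t,X_t,u(t))\,dt+\gamma(t,X_t,u(t))\,d\langle B\rangle_t+\sigma(t,X_t)\,dB_t,
\end{equation}
where $X_t=\{X(t+s):-\tau\le s\le0\}$ and $X_0=\eta$. Their existence and uniqueness theorem has two unusual features. First, $Q$ may be random and is a contraction in the \emph{present value}:
\begin{equation}\label{contr}
|Q(t,x)-Q(t,y)|\le k_0|x(0)-y(0)|,\qquad k_0<1/4 .
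\end{equation}
Second, the solution is sought in the space $\widetilde{\mathcal H}_T$ of adapted processes with $\int_0^T\widehat E|X(t)|^2dt<\infty$, which imposes no continuity.

To test how far (\ref{contr}) can be weakened, we let the present value act through the delay:
\begin{equation}\label{Q}
Q(x)=\kappa\,x\big(-r(x(0))\big),\qquad 0<\tau_0\le r\le\tau .
\end{equation}
This functional is continuous on $C[-\tau,0]$, and $|Q(x)|\le|\kappa|\,\|x\|$. Once $X$ is known up to time $\tau_0$, the neutral term on $[\tau_0,2\tau_0]$ is a random function of the present value alone, as in (\ref{contr}). It is, however, only H\"older continuous.

Suppose that the coefficients are bounded, that the noise is nondegenerate, and that $r,\eta$ are smooth with $|\kappa|\|r'\|\|\eta'\|\le1/2$. For every $\kappa\ne0$ and every relaxed control we prove the following.
\begin{itemize}
\item If $r$ is constant on no interval and $T>\tau$, there is no continuous solution (Theorem \ref{lower}).
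\item If $r'$ has no zero and $\tau<T\le2\tau_0$, the discontinuities of size at least $h$ of any solution have total size at least $c|I|\log(1/h)$ on each interval $I\subset[\tau,T]$, for small $h$ (Theorem \ref{lower}).
\item If moreover the coefficients are Lipschitz in the state and $\sigma$ is continuous, there are distinct c\`adl\`ag solutions in $\widetilde{\mathcal H}_T$ with $O(1/h)$ jumps of size at least $h$ (Theorem \ref{upper}).
\end{itemize}
Under all these assumptions, existence in $\widetilde{\mathcal H}_T$ therefore extends to (\ref{Q}), while uniqueness and continuity do not. The possible jump sums are described by an exact integral test (Corollary \ref{test}).

Without noise, neutral equations with state-dependent delay are studied in classes of Lipschitz functions \cite{hht,hkww}. When the delayed derivative appears explicitly, classical solutions can terminate at breaking points \cite{bg}. For retarded equations with state-dependent delay, a non-Lipschitz history can destroy uniqueness, but the solutions remain continuous; see \cite{rez}, and \cite{kw} for a stochastic version. We know of no earlier bound on the jumps forced by noise in the neutral case, even for classical Brownian motion.

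Our proofs follow a level set of a Lipschitz perturbation of $W(s)-W(t)$, where $W$ is a Brownian motion, and the closest earlier work concerns such level sets. Kendall \cite{kendall} blocked level lines of the Brownian sheet by configurations that recur at small scales. Dalang and Mountford showed that arcs in its level sets are nowhere differentiable \cite{dm96}, and that level sets of additive Brownian motion contain Jordan curves \cite{dm01}. We borrow the idea of blocking, and the standard fact that independent Brownian paths share no local maximum value. That fact already shows that one such path is not a continuous reparametrization of another. The new points are the quantitative bound, which holds for all Lipschitz perturbations at once, and the construction that attains it. The induction in Lemma \ref{good} is modelled on an argument from fractal percolation \cite{ccd}.

\textbf{Motivation:} Consider a signal $X$ that is the sum of an input $Y$ and a weak echo of itself, and suppose that the travel time of the echo depends on the current level of the signal. Then
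\[
X(t)=Y(t)+\kappa X\big(t-r(X(t))\big).
\]
For a Lipschitz input and small $\kappa$, this determines a Lipschitz signal on $[0,2\tau_0]$. For a noisy input the signal has to jump once the noise comes back in the echo, however weak the echo is.

Section \ref{prel} collects the tools. Section \ref{form} states the problem, proves the lower bound and constructs the solutions that attain it. Section \ref{num} treats the Euler--Maruyama scheme.

\section{Preliminaries}\label{prel}

Let $B$ be the canonical process and let $\widehat E=\sup_{\PP\in\mathcal P}E^{\PP}$ be the $G$-expectation \cite{dhp}. We only use that, under each $\PP\in\mathcal P$, $B$ is a continuous martingale with
\[
0<\underline\sigma^2\le d\langle B\rangle_t/dt\le\overline\sigma^2 .
\]
The case $\underline\sigma=\overline\sigma$ is allowed. Quasi surely (q.s.) means $\PP$-a.s.\ for every $\PP\in\mathcal P$. Adaptedness refers to the universal filtration of \cite{stz}, which contains the polar sets. When $\PP$ is fixed, $(\FF_t)$ is its usual augmentation. For a c\`adl\`ag adapted integrand, there is one adapted process that equals the It\^o integral under every $\PP$ \cite{kar}.

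We write $\|\cdot\|$ for the uniform norm. For any real function $x$ on an interval, let $\osc x(t)$ be the limit of its oscillation over shrinking neighbourhoods of $t$. For c\`adl\`ag $x$ this is $|x(t)-x(t-)|$. Put
\[
N_x(h)=\#\{t:\osc x(t)\ge h\},\qquad
V_x(h,I)=\sum_{t\in I:\ \osc x(t)\ge h}\osc x(t)\in[0,\infty].
\]

\begin{definition}
Let $\Lambda\ge1$. A process $Z$ on a filtered probability space is a $\Lambda$-It\^o process if it is the sum of an adapted $\Lambda$-Lipschitz process and a continuous martingale $\mathcal M$ with $\mathcal M(0)=0$ and $\Lambda^{-1}\le d\langle\mathcal M\rangle/dt\le\Lambda$.
\end{definition}

A process given on a bounded interval is continued by an independent Brownian motion. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{ry}, for each bounded stopping time $a$,
\begin{equation}\label{dds}
\mathcal M(a+t)-\mathcal M(a)=W(q(t)),\qquad \Lambda^{-1}\le q'\le\Lambda,\quad q(0)=0,
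\end{equation}
where $W$ is a Brownian motion independent of $\FF_a$.

\begin{lemma}\label{facts}
A $\Lambda$-It\^o process $Z$ has almost surely the following properties.
\begin{description}
\item[$(a)$] For every Lipschitz function $\ell$, if $Z+\ell$ takes both signs on an open interval, then it does so on each of arbitrarily many disjoint closed subintervals with rational endpoints. If $Z(0)+\ell(0)=0$, it takes both signs on every interval $(0,v)$.
\item[$(b)$] For all $L,T$ there is a random $C<\infty$ such that, for $0<\rho\le1$, every family of non-overlapping intervals $[t,t']\subset[0,T]$ with $|Z(t')-Z(t)|+L|t'-t|\ge\rho$ has at most $C\rho^{-2}$ members.
\end{description}
\end{lemma}

\begin{proof}
By (\ref{dds}) we may take $Z=W$.

$(a)$ A point of increase of $x$ is a time $s$ such that $x\le x(s)$ on a left neighbourhood and $x\ge x(s)$ on a right neighbourhood. Brownian motion has none \cite{dek}. By the Cameron--Martin theorem, neither has $\pm W(s)+Ls$, for any integer $L$. Adding a nondecreasing function preserves points of increase, so $x=\pm(W+\ell)$ has none either.

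Let $s_1<s_2$ and $x(s_1)<0<x(s_2)$. There are $s_1<s_3<s_4<s_2$ with $x(s_3)>0>x(s_4)$, since otherwise $\inf\{s>s_1:x(s)>0\}$ would be a point of increase. Iteration gives arbitrarily many alternations of sign. The last assertion follows from the law of the iterated logarithm.

$(b)$ The successive times at which $W$ has moved by $2^{-n}$ have independent spacings of mean $4^{-n}$ and variance $O(16^{-n})$. By Chebyshev's inequality and the Borel--Cantelli lemma, $O(4^n)$ of them lie in $[0,T]$. An interval on which $W$ changes by more than $2^{1-n}$ contains one of them in its interior. This bounds the number of intervals with $|W(t')-W(t)|\ge\rho/2$. At most $2LT/\rho$ intervals have $L|t'-t|\ge\rho/2$.
\end{proof}

\section{Formulation of the problem}\label{form}

\subsection{The $G$-NSFDE with relaxed control}

Let $\mathbb A$ be a compact metric space. A relaxed control is a progressively measurable process $\mu$ with values in the probability measures on $\mathbb A$. A strict control $u$ corresponds to $\mu_t=\delta_{u(t)}$. As under the hypotheses of \cite{ebrk}, the coefficients $b,\gamma,\sigma$ depend on the segment only through its present value. Throughout, $T>\tau$.

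\begin{definition}
A solution is a progressively measurable process $X$, with $X=\eta$ on $[-\tau,0]$, such that q.s., for all $t\in[0,T]$,
\begin{equation}\label{eq}
X(t)-\kappa X\big(t-r(X(t))\big)=Y(t),
\end{equation}
where, under each $\PP\in\mathcal P$,
\begin{align}
Y(t)={}&\eta(0)-Q(\eta)+\int_0^t\!\int_{\mathbb A}b(s,X(s),\xi)\,\mu_s(d\xi)\,ds\notag\\
&+\int_0^t\!\int_{\mathbb A}\gamma(s,X(s),\xi)\,\mu_s(d\xi)\,d\langle B\rangle_s+\int_0^t\sigma(s,X(s))\,dB_s.\label{Y}
\end{align}
\end{definition}

We use the following assumptions.
\begin{description}
\item[$(A_1)$] $b,\gamma,\sigma$ are bounded Borel functions and $\inf|\sigma|>0$.
\item[$(A_2)$] $r\in C^2(\RR)$ has bounded first and second derivatives, satisfies $0<\tau_0\le r\le\tau$, and is constant on no interval. Moreover $\kappa\neq0$, $\eta\in C^2[-\tau,0]$ and $|\kappa|\|r'\|\|\eta'\|\le1/2$.
\item[$(A_3)$] $r'$ has no zero and $\tau<T\le2\tau_0$.
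\end{description}
For example, they hold for $b=\gamma=\eta=0$, $\sigma=1$, $T=3/2$, any $\kappa\ne0$, and $r(x)=1+c\tanh x$ with $0<c\le1/4$.

By $(A_2)$, the map $x\mapsto x-\kappa\eta((t-r(x))\wedge0)$ has slopes in $[1/2,3/2]$. Let $H(t,\cdot)$ be its inverse. Then $H$ is Lipschitz in $(t,y)$. On $[0,\tau_0]\times\RR$ it is $C^2$ with bounded derivatives, and $2/3\le H_y\le2$. Every solution satisfies
\begin{equation}\label{first}
X(t)=H(t,Y(t)),\qquad 0\le t\le\tau_0 .
\end{equation}
Put $f=\kappa X|_{[-\tau,\tau_0]}$, which is continuous, and $\theta(t)=t-r(X(t))$. Whenever $\theta(t)\le\tau_0$, equation (\ref{eq}) reads
\begin{equation}\label{second}
f(\theta(t))+Y(t)=X(t).
\end{equation}

\begin{lemma}\label{clock}
Assume $(A_1)$ and $(A_2)$. Let $X$ be a solution and $\PP\in\mathcal P$. Then $f|_{[0,\tau_0]}$ is a $\Lambda$-It\^o process, with $\Lambda$ independent of $\PP$ and $\mu$. There are a Brownian motion $W$ and an increasing bi-Lipschitz $q$, with $q(0)=0$, such that $f-W\circ q$ is Lipschitz on $[0,\tau_0]$ and $Y+W\circ q$ is Lipschitz on $[\tau_0,T]$. Moreover,
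\[
q'\le q_+:=4\kappa^2\overline\sigma^2\sup\sigma^2\ \text{ on }[0,\tau_0],\qquad
q'\ge q_-:=\underline\sigma^2\inf\sigma^2\ \text{ on }[\tau_0,T].
\]
\end{lemma}

\begin{proof}
It\^o's formula in (\ref{first}) gives the first assertion. For the others, apply (\ref{dds}) to the martingale whose differential is $\kappa H_y\sigma\,dB$ before $\tau_0$ and $-\sigma\,dB$ afterwards.
\end{proof}

\subsection{Lower bound on the jumps}

By (\ref{second}), a piece of the old noise, read along $\theta$, has to cancel the new noise. When $\theta$ crosses a peak of the old path, the new path needs a peak of the same height. We make this obstruction stable under small errors, and then find it at half of all scales around every point.

Let $R^+,R^-,R$ be continuous nonnegative functions on $[0,\infty)$ that start at $0$ and reach $4$. Write $\alpha^+_y,\alpha^-_y,\beta_y$ for their first hitting times of $y$. Let $\lambda^\pm$ be the last visit of $R^\pm$ to $2$ before $\alpha_3^\pm$, and let $m^\pm$ be the maximum of $R^\pm$ on $[\alpha_2^\pm,\lambda^\pm]$. Put $\widetilde R(\pm z)=R^\pm(z)$ for $z\ge0$.

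\begin{definition}
Let $0<w<1/2$ and $0<\varepsilon<1$. The triple $(R^+,R^-,R)$ is a trap if, for both signs:
\begin{description}
\item[$(T_1)$] $R^\pm$ oscillates by at most $w$ on each subinterval of $[\alpha_1^\pm,\alpha_4^\pm]$ of length at most $\varepsilon$;
\item[$(T_2)$] there is no $[v,v']\subset[\beta_1,\beta_4]$ for which $|R(v)-2|$, $|R(v')-2|$ and $|\max_{[v,v']}R-m^\pm|$ are all at most $3w$.
\end{description}
\end{definition}

\begin{lemma}\label{trap}
Suppose that the triple is a trap. Let $z:[0,\beta_4]\to\RR$ satisfy $z(0)\in[-\alpha_1^-,\alpha_1^+]$ and
\[
|\widetilde R(z(v))-R(v)|\le w\quad\text{whenever }z(v)\in[-\alpha_4^-,\alpha_4^+].
\]
Then $\osc z(v)\ge\varepsilon$ for some $v$.
\end{lemma}

\begin{proof}
Otherwise compactness gives a partition $0=v_0<\dots<v_N=\beta_4$ such that the points $z_j=z(v_j)$ satisfy $|z_{j+1}-z_j|\le\varepsilon$, and $R$ oscillates by at most $w$ on each cell. Since $R(v_N)=4$, we have $z_N\notin[-\alpha_3^-,\alpha_3^+]$. Let $l$ be the first index with $z_l\notin[-\lambda^-,\lambda^+]$. By symmetry assume $z_l>\lambda^+$. Let $i$ be the last index before $l$ with $z_i<\alpha_2^+$.

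For $i\le j\le l$ the point $z_j$ lies in $[\alpha_2^+-\varepsilon,\lambda^++\varepsilon]$. By $(T_1)$ this interval is contained in $[\alpha_1^+,\alpha_4^+]$. Hence $R(v_i)$ and $R(v_l)$ are within $2w$ of $2$, so that $v_i\ge\beta_1$. Also $R(v_j)\le m^++2w$ for $i\le j\le l$. One of these $z_j$ is within $\varepsilon$ of a point where $m^+$ is attained, and for it $R(v_j)\ge m^+-2w$. Thus $[v_i,v_l]$ contradicts $(T_2)$.
\end{proof}

The triple at level $k$ is obtained by replacing each path $x$ by $4^kx(16^{-k}\,\cdot)$. Call $k$ a \emph{trapping level} if this triple is a trap and its duration $D_k=\alpha_4^++\alpha_4^-+\beta_4$ is at most $K$. This depends only on the original paths on $[0,K16^{-k}]$.

\begin{lemma}\label{many}
There are absolute constants $w,\varepsilon,K$ such that, for three independent reflected Brownian motions and all $n\ge1$, the probability that fewer than $n/2$ of the levels $1,\dots,n$ are trapping is at most $2\cdot10^{-4n}$.
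\end{lemma}

\begin{proof}
The variables $m^\pm$ are uniform on $(2,3)$ and independent of $R$. If $(T_2)$ fails for every $w>0$, then by compactness $m^+$ or $m^-$ is a local maximum value of $R$. There are only countably many such values, so this has probability zero. Choosing first $w$ and then $\varepsilon$ small, we make the probability $\pi$ of not being a trap so small that $2\pi^{1/4}\le10^{-4}$.

Being a trap at level $k$ depends only on the pieces of the paths between their first visits to $4^{-k}$ and to $4^{1-k}$. By the strong Markov property and scaling, the rescaled pieces are independent and identically distributed in $k$. So the probability that more than $n/4$ levels are not traps is at most $2^n\pi^{n/4}\le10^{-4n}$.

Let $U_j$ be the total duration of the three rescaled pieces at level $j$. Choose $c>0$ with $C_1=Ee^{2cU_1}<\infty$. Since $D_k=\sum_{j\ge k}16^{k-j}U_j$, we have $\sum_{k\le n}D_k=\sum_jc_jU_j$ with $0\le c_j\le2$ and $\sum_jc_j\le2n$. Independence and Jensen's inequality give
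\[
\PP\Big(\sum_{k\le n}D_k>Kn/4\Big)\le C_1^ne^{-cKn/4}\le10^{-4n}
\]
if $K$ is large. Outside this event, at most $n/4$ levels have $D_k>K$.
\end{proof}

\begin{proposition}\label{brown}
There is an absolute constant $c_0>0$ such that almost every Brownian path $W$ has the following property. For all $L>0$ and $0<s_-<s_+<t_-<t_+$ there is $h_0>0$ such that, if $0<h\le h_0$, $I=[t_-,t_+]$, and $\theta:I\to[s_-,s_+]$ is any function with
\begin{equation}\label{match}
\big|W(\theta(t'))-W(\theta(t))-W(t')+W(t)\big|\le L\big(|t'-t|+|\theta(t')-\theta(t)|\big)+h
\end{equation}
for all $t,t'\in I$, then $V_\theta(h,I)\ge c_0|I|\log(1/h)$.
\end{proposition}

\begin{proof}
Fix positive integers $d,k_0$ with $K16^{-k_0}\le1/d$. If $1/d\le s$ and $s+1/d\le t\le d$, then
\[
R^\pm(v)=|W(s\pm v)-W(s)|,\qquad R(v)=|W(t+v)-W(t)|
\]
are independent reflected Brownian motions for $0\le v\le1/d$. At most $d^2\,4096^n$ such pairs $(s,t)$ have both coordinates in the grid $64^{-n}\mathbb Z$. By Lemma \ref{many} and the Borel--Cantelli lemma, for all large $n$ each of these pairs has at least $n/2-k_0$ trapping levels in $[k_0,n]$. By H\"older continuity, for all large $n$ the path $W$ oscillates by at most $7^{-n}$ on subintervals of $[0,d]$ of length $64^{-n}$. Fix a path with these properties for all $d,k_0$.

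Given $L,s_\pm,t_\pm$, choose $d$ with $2/d\le\min(s_-,t_--s_+)$ and $t_+\le d$. Then choose $k_0$ with
\[
K16^{-k_0}\le\min(1/d,|I|/2),\qquad L(2K+1)4^{-k_0}\le w/2 .
\]
Define $n$ by $\varepsilon16^{-n-1}<h\le\varepsilon16^{-n}$. In what follows $h$ is small, in a way that does not depend on $\theta$.

Let $t$ be a grid point in the left half of $I$, let $s$ be a grid point nearest to $\theta(t)$, and let $k\in[k_0,n]$ be a trapping level of $(s,t)$. Put $z(v)=16^k(\theta(t+16^{-k}v)-s)$ for $0\le v\le K$. For the triple at level $k$ we have $z(0)\in[-\alpha_1^-,\alpha_1^+]$, because $4^k7^{-n}<1$. If $|z(v)|\le K$, then (\ref{match}) gives
\[
|\widetilde R(z(v))-R(v)|\le4^k\big(7^{-n}+L(2K+1)16^{-k}+16^{-n}\big)\le w .
\]
By Lemma \ref{trap}, $[t,t+K16^{-k}]$ contains a point where $\osc\theta\ge\varepsilon16^{-k}$.

There are at least $64^n|I|/3$ choices of $t$. At level $k$, one discontinuity serves at most $(K+1)16^{-k}64^n$ of them. Counting the pairs $(t,k)$, we obtain
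\[
\Big(\frac n2-k_0\Big)\frac{|I|}3\le(K+1)\sum_{k=k_0}^n16^{-k}N_\theta(\varepsilon16^{-k})\le\frac{2(K+1)}{\varepsilon}\,V_\theta(h,I).
\]
The last step uses $\sum_{k:\,\varepsilon16^{-k}\le x}16^{-k}\le2x/\varepsilon$. For small $h$ we have $n/2-k_0\ge n/3\ge\frac19\log(1/h)$. Hence $c_0=\varepsilon/(54(K+1))$ works.
\end{proof}

The first main result follows.

\begin{theorem}\label{lower}
Assume $(A_1)$, $(A_2)$ and $T>\tau$. Let $X$ be any solution, for any relaxed control.
\begin{description}
\item[$(i)$] Quasi surely, $X$ is not continuous on $[0,T]$.
\item[$(ii)$] If $(A_3)$ holds, then q.s., for every interval $I\subset[\tau,T]$,
\begin{equation}\label{lb}
\liminf_{h\downarrow0}\frac{V_X(h,I)}{\log(1/h)}\ \ge\
\frac{c_0\,\underline\sigma^2\inf\sigma^2}{4\,\overline\sigma^2\sup\sigma^2}\cdot\frac{|I|}{\kappa^2\|r'\|}.
\end{equation}
\end{description}
\end{theorem}

\begin{proof}
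Fix $\PP$, and take $W,q$ from Lemma \ref{clock}. We argue on a path for which Proposition \ref{brown} holds. Let $I$ be a nondegenerate compact interval on which $\theta$ stays in a compact subset of $(0,\tau_0]$ and, for some $L$,
\begin{equation}\label{inv}
|X(t')-X(t)|\le L\,|r(X(t'))-r(X(t))|,\qquad t,t'\in I .
\end{equation}
Then $\min I>\tau_0$, and the right side of (\ref{inv}) is at most $L(|t'-t|+|\theta(t')-\theta(t)|)$. By (\ref{second}) and Lemma \ref{clock}, $W(q(\theta(t)))-W(q(t))$ is the sum of $X(t)$, a Lipschitz function of $\theta(t)$, and a Lipschitz function of $t$. So $\widetilde\theta=q\circ\theta\circ q^{-1}$ satisfies (\ref{match}) on $q(I)$, with one constant and for every $h$. Moreover,
\[
|q(I)|\ge q_-|I|,\qquad \osc\widetilde\theta(q(t))\le q_+\|r'\|\osc X(t).
\]
Proposition \ref{brown} gives (\ref{lb}) for this $I$.

$(i)$ Suppose that $X$ is continuous. Since $\theta(0)<0<\theta(T)$, there is an interval $I$ on which $\theta$ stays in a compact subset of $(0,\tau_0)$. If $X$ is constant on $I$, then (\ref{inv}) holds. Otherwise $X(I)$ contains a point where $r'\ne0$, and (\ref{inv}) holds on a subinterval. In both cases (\ref{lb}) contradicts continuity.

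$(ii)$ On a compact interval $I\subset(\tau,T]$ we have $\min I-\tau\le\theta\le\tau_0$. By (\ref{second}), $X$ is bounded there, so $(A_3)$ gives (\ref{inv}). Other intervals are exhausted by such compact ones.
\end{proof}

\begin{remark}
The noise is the cause. If $Y$ is a given Lipschitz function, then $\Lip(f)=O(|\kappa|)$. For small $\kappa$ the map $x\mapsto f(t-r(x))$ is then a contraction, and (\ref{eq}) has a unique solution on $[0,2\tau_0]$, which is Lipschitz. With noise, the constant in (\ref{lb}) increases as $\kappa$ or $\|r'\|$ tends to zero.
\end{remark}

\subsection{Approximation and existence of solutions with few jumps}

We now show that the order in (\ref{lb}) is attained, under the following additional assumption.
\begin{description}
\item[$(A_4)$] $b,\gamma,\sigma$ are Lipschitz in $x$, uniformly in the other variables, and $\sigma$ is continuous.
\end{description}

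The idea is to keep $\theta$ near points from which the old path can be moved by any amount of order $\rho$ within time $\rho^2$, arriving at points with the same property at the next scale.

Let $f$ be a $\Lambda$-It\^o process on $[0,\infty)$. For an integer $M\ge\max(8,\Lambda)$, to be fixed below, put $\rho_k=M^{-k}$ and $\delta_k=\rho_k^2$ for $k\ge1$. Let $S_k^0=[0,\infty)$. Let $S_k^{j+1}$ consist of those $a\ge0$ such that, for every integer $|i|\le3M$, there is
\begin{equation}\label{child}
a'\in S_{k+1}^j\cap[a,a+\delta_k]\quad\text{with}\quad f(a')=f(a)+i\rho_{k+1}.
\end{equation}
By induction, these sets decrease in $j$, the relation $a\in S_k^j$ is closed in $(f,a)$, and it depends only on $f|_{[a,a+2\delta_k]}$. Put $S_k=S_k^\infty=\bigcap_jS_k^j$. By compactness, (\ref{child}) holds with $j=\infty$ for each $a\in S_k$.

\begin{lemma}\label{return}
Fix $k\ge1$, $j\le\infty$ and $p_0>0$, and suppose that
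\begin{equation}\label{pos}
\PP(a\in S_k^j\mid\FF_a)\ge p_0\quad\text{for every bounded stopping time }a .
\end{equation}
Let $Z$ be a $\Lambda'$-It\^o process in the same filtration and let $\delta_k\le v\le1$. For every bounded stopping time $a$, on $\{Z(a)=0\}$,
\[
\PP\big(Z\text{ has no zero in }S_k^j\cap[a,a+v]\ \big|\ \FF_a\big)\le C(\delta_k/v)^{1/3},
\]
where $C$ depends only on $\Lambda'$ and $p_0$.
\end{lemma}

\begin{proof}
We may assume that $x=v/\delta_k$ is large. Put $n=\lfloor x^{1/9}\rfloor$ and $l=v/n\ge4\delta_k$. Let $a_0=a$. Let $a_{i+1}$ be the first zero of $Z$ in $[a_i+2\delta_k,a_i+l]$, or $a_i+l$ if there is none.

On $\{Z(a_i)=0\}$, the conditional mean of $|Z(a_i+2\delta_k)|$ is at most $C\sqrt{\delta_k}$. In the clock (\ref{dds}) the drift of $Z$ is at most $\Lambda'^2$ in absolute value. A Brownian motion with drift $\Lambda'^2$, started at $y>0$, stays positive for time $l/(2\Lambda')$ with probability at most $Cy/\sqrt l$. So on $\{Z(a_i)=0\}$ we have $Z(a_{i+1})\neq0$ with conditional probability at most $C\sqrt{\delta_k/l}$.

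It follows that $a_0,\dots,a_{n-1}$ are all zeros, except with probability $Cn^{3/2}x^{-1/2}\le Cx^{-1/3}$. Since $\{a_i\in S_k^j\}\in\FF_{a_{i+1}}$, the probability that none of them lies in $S_k^j$ is at most $(1-p_0)^n\le Cx^{-1/3}$.
\end{proof}

\begin{lemma}\label{good}
There are $M$ and $p_0>0$, depending only on $\Lambda$, such that (\ref{pos}) holds for all $k\ge1$ and $j\le\infty$.
\end{lemma}

\begin{proof}
Let $2p_0>0$ be the probability that a standard Brownian motion takes both values $\pm4$ on every subinterval of $[0,\Lambda]$ of length $1/(4\Lambda)$. We use induction on $j$, for all $k$ and all $\Lambda$-It\^o processes. The case $j=0$ is trivial. For the step, shift time so that $a=0$.

The drift of $f$ over $[0,\delta_k]$ is at most $\Lambda\delta_k\le\rho_k$. By (\ref{dds}), with conditional probability at least $2p_0$, the process $f-f(0)$ takes every value in $[-3\rho_k,3\rho_k]$ in each of the two windows $[0,\delta_k/4]$ and $[\delta_k/2,3\delta_k/4]$.

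Fix $|i|\le3M$ and put $Z=f-f(0)-i\rho_{k+1}$. Say that a window fails if it contains a zero of $Z$, but $Z$ has no zero in $S_{k+1}^j$ within time $\delta_k/8$ from the first one. Failure of the first window is decided by time $3\delta_k/8+2\delta_{k+1}\le\delta_k/2$. By Lemma \ref{return}, both windows fail with probability at most $CM^{-4/3}$, where $C$ depends only on $\Lambda$. Therefore
\[
\PP(0\in S_k^{j+1}\mid\FF_0)\ge2p_0-(6M+1)\,CM^{-4/3}\ge p_0
\]
if $M$ is large. The case $j=\infty$ follows by monotone convergence.
\end{proof}

We fix this $M$.

\begin{lemma}\label{cover}
Let $g:\RR\to\RR$ be a deterministic Lipschitz function and put $\Phi(t,y,s)=f(s)+y-g(t-s)$. Almost surely the following holds for all $(t,y)\in\RR^2$ and all open intervals $J\subset(0,\infty)$. If $\Phi(t,y,\cdot)$ takes both signs on $J$, then for all large $k$ there is $a\in S_k\cap J$ with $|\Phi(t,y,a)|<\rho_k$.
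\end{lemma}

\begin{proof}
Fix disjoint closed rational intervals $J_1<\dots<J_7$ and a rational $v\in(0,1)$ smaller than half of every gap between them. For fixed $(t,y)$, the process $Z=\Phi(t,y,\cdot)$ is $(\Lambda+\Lip g)$-It\^o. Consider the event that $Z$ has a zero in each $J_i$ but none in $S_k\cap[\min J_1,\max J_7+v]$. Apply Lemma \ref{return} successively at the first zero in each $J_i$. For large $k$, each outcome is decided before the next interval begins. So the event has probability $O(\delta_k^{7/3})$, uniformly in $(t,y)$.

A bounded square contains $O(\delta_k^{-2})$ points of $(\delta_k\mathbb Z)^2$. By the Borel--Cantelli lemma, for large $k$ the event occurs at none of them. Almost surely this holds for all squares and all choices of $J_i$ and $v$.

Now let $(t,y)$ and $J$ be as in the statement. By Lemma \ref{facts}$(a)$ we can choose $J_i\subset J$ such that $\Phi(t,y,\cdot)$ takes both signs on each, and $v$ with $\max J_7+v\in J$. For large $k$ the same sign changes occur for the nearest point $(t_k,y_k)$ of $(\delta_k\mathbb Z)^2$. Hence $\Phi(t_k,y_k,a)=0$ for some $a\in S_k\cap J$, and $|\Phi(t,y,a)|\le(1+\Lip g)\delta_k<\rho_k$.
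\end{proof}

The second main result is the following.

\begin{theorem}\label{upper}
Assume $(A_1)$--$(A_4)$. For every relaxed control there is a solution $X\in\widetilde{\mathcal H}_T$ such that, quasi surely:
\begin{description}
\item[$(i)$] $X$ is c\`adl\`ag on $[0,T]$ and $\sup_{h>0}hN_X(h)<\infty$. In particular, $V_X(h,[0,T])=O(\log(1/h))$ as $h\downarrow0$.
\item[$(ii)$] $X$ has finite $p$-variation on $[\tau,T]$ for every $p>1$.
\end{description}
Moreover, there are two such solutions that q.s.\ differ throughout an interval of positive length.
\end{theorem}

\begin{proof}
On $[0,\tau_0]$, substitute (\ref{first}) in (\ref{Y}). This gives an equation for $Y$ with bounded Lipschitz coefficients. Its Picard iterates converge a.s.\ under each $\PP$, so they define one adapted solution for all $\PP$. This determines $f$, which is $\Lambda$-It\^o on $[0,\tau_0]$ as in Lemma \ref{clock}. The sets $S_k'=S_k\cap[0,\tau_0-2\delta_k]$ depend only on this path, and not on $\PP$. If $a\in S_k'$, the points $a'\in S_{k+1}$ of (\ref{child}) lie in $S_{k+1}'$.

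\emph{Step 1: an open cover.} Let $g_n$ be the inverse of $r|_{[-n,n]}$, extended continuously by constants. It has a finite Lipschitz constant $L_n$. Put
\[
\Phi_n(t,y,s)=f(s)+y-g_n(t-s),\qquad -\tau\le s\le\tau_0 .
\]
If $|y|+\|f\|<n$ and $\Phi_n(t,y,s)=0$, then $x=g_n(t-s)$ lies in $(-n,n)$, and so
\begin{equation}\label{root}
t-r(x)=s,\qquad x-f(t-r(x))=y .
\end{equation}
In the strip $[\tau_0,T]\times\RR$, consider the relatively open sets
\begin{align*}
O_m&=\{(t,y):t-r(H(t,y))<-1/m\},\\
O_{n,k}&=\{(t,y):|y|+\|f\|<n-1,\ |\Phi_n(t,y,a)|<\rho_k\text{ for some }a\in S_k'\},
\end{align*}
where only pairs with $L_n\rho_k\le1/(2M)$ are allowed. We claim that q.s.\ they cover the strip.

Let $(t,y)$ lie in no $O_m$, and take $n>|y|+\|f\|+1$. By (\ref{root}), $\Phi_n(t,y,\cdot)$ has no negative zero. It has opposite signs at $t-\tau$ and at $t-\tau_0\in[0,\tau_0]$. So it either vanishes at $0$ or takes both signs on $(0,\tau_0)$. By Lemma \ref{facts}$(a)$ it takes both signs there in either case. Lemma \ref{cover}, applied to an interval with closure in $(0,\tau_0)$, shows that $(t,y)\in O_{n,k}$ for large $k$.

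Enumerate these sets once and for all. We continue the solution in stages, beginning at $\tau_0$. A stage starts at a stopping time $t_0<T$ and uses the first set $O$ that contains $(t_0,Y(t_0))$. It produces a solution on $[t_0,\zeta]$, where the stopping time $\zeta\le T$ satisfies
\begin{equation}\label{dur}
\PP\big(\zeta<(t_0+v)\wedge T\mid\FF_{t_0}\big)\le C_Ov,\qquad 0<v\le T .
\end{equation}
Here $C_O$ is a deterministic constant that depends on the index of $O$. If $\zeta<T$, the next stage starts at $\zeta$ and redefines $X(\zeta)$.

If $O=O_m$, we put $X=H(t,Y)$ and solve (\ref{Y}) as before, until $t-r(H(t,Y(t)))$ reaches $0$ or $t=T$. Doob's inequality gives (\ref{dur}).

\emph{Step 2: a stage with $O=O_{n,k_0}$.} We construct decreasing stopping times $\zeta_k$ and adapted right-continuous step functions $a_k$ with values in $S_k'$, for $k\ge k_0$. Given $a_k$, put $X_k(t)=g_n(t-a_k(t))$. Let $Y_k$ start from $Y(t_0)$ and have the increments (\ref{Y}), with $X_k$ in place of $X$. We shall maintain
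\begin{equation}\label{ind}
|\Phi_n(t,Y_k(t),a_k(t))|\le3\rho_k,\qquad t_0\le t\le\zeta_k .
\end{equation}
Let $a_{k_0}$ be constant, equal to the smallest $a\in S_{k_0}'$ with $|\Phi_n(t_0,Y(t_0),a)|\le\rho_{k_0}$. Let $\zeta_{k_0}$ be the first time at which $|Y_{k_0}(t)-Y(t_0)|+L_n(t-t_0)=\rho_{k_0}$, or $T$ if there is none. Then (\ref{ind}) holds for $k=k_0$.

Suppose that (\ref{ind}) holds for $k$. For each $t\in[t_0,\zeta_k]$, some integer $|i|\le3M$ satisfies $|\Phi_n(t,Y_k(t),a_k(t))+i\rho_{k+1}|\le\rho_{k+1}/2$. Since $L_n\delta_k\le\rho_{k+1}/2$, property (\ref{child}) gives a point
\begin{equation}\label{pick}
a\in S_{k+1}'\cap[a_k(t),a_k(t)+\delta_k]\quad\text{with}\quad|\Phi_n(t,Y_k(t),a)|\le\rho_{k+1}.
\end{equation}
To \emph{reset} $a_{k+1}$ is to give it the smallest value allowed by (\ref{pick}). We reset it at $t_0$, at every reset of $a_k$, and whenever $|\Phi_n(t,Y_k(t),a_{k+1}(t-))|$ reaches $2\rho_{k+1}$. In between it is constant. There are finitely many resets, by uniform continuity of $Y_k$.

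Let $\zeta_{k+1}$ be the first time in $[t_0,\zeta_k]$ at which $|Y_{k+1}-Y_k|=\rho_{k+2}$, or $\zeta_k$ if there is none. Then (\ref{ind}) holds for $k+1$. All choices are Borel functions of the past, because the relation $a\in S_k'$ is closed in $(f,a)$. None of them involves $\PP$.

An error of order $\rho_k$ has been corrected by changing the state by only $|X_{k+1}-X_k|\le L_n\rho_k^2$. By $(A_4)$ and Doob's inequality,
\[
\PP\Big(\sup_{[t_0,(t_0+v)\wedge\zeta_k]}|Y_{k+1}-Y_k|\ge\rho_{k+2}\ \Big|\ \FF_{t_0}\Big)
\le Cv\Big(\frac{L_n\delta_k}{\rho_{k+2}}\Big)^2=CvL_n^2M^4\delta_k .
\]
These bounds are summable. Hence $\zeta_k$ is q.s.\ eventually constant, and $\zeta=\lim\zeta_k$ is a stopping time. Together with Doob's inequality for $Y_{k_0}$, the bounds also give (\ref{dur}).

On $[t_0,\zeta]$ the functions $a_k,X_k,Y_k$ converge uniformly to limits $\theta,X,Y$, with
\begin{equation}\label{tails}
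0\le\theta-a_k\le2\delta_k,\qquad |Y-Y_k|\le2\rho_{k+2}\le\rho_{k+1}/4 .
\end{equation}
The process $X(t)=g_n(t-\theta(t))$ is c\`adl\`ag, and by $(A_4)$ the increments of $Y$ are given by (\ref{Y}). By (\ref{ind}), $\Phi_n(t,Y(t),\theta(t))=0$. Also $|Y-Y(t_0)|<1$. So (\ref{root}) shows that (\ref{eq}) holds on the stage.

\emph{Step 3: there are finitely many stages.} The integrands in (\ref{Y}) are bounded, so $Y$ is q.s.\ bounded on the union of all stages. By compactness, only finitely many sets of the cover are used. By (\ref{dur}), a stage that uses $O$ reaches $T$ or lasts at least $T\wedge(2C_O)^{-1}$ with conditional probability at least $1/2$. If $O$ were used infinitely often, the conditional Borel--Cantelli lemma would give infinitely many such stages, which is impossible.

We have thus obtained a c\`adl\`ag adapted solution on $[0,T]$. It belongs to $\widetilde{\mathcal H}_T$, since $|X|\le|Y|+\|f\|$.

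\emph{Step 4: counting the jumps.} Only stages of the second kind have interior jumps. In such a stage, let $\nu_k$ be the number of resets of $a_k$. Suppose that $a_{k+1}$ is reset at consecutive times $t<t'$ and that $a_k$ is not reset at $t'$. Then $|Y_k(t')-Y_k(t)|+L_n|t'-t|\ge\rho_{k+1}$. By (\ref{tails}),
\[
|Y(t')-Y(t)|+L_n|t'-t|\ge\rho_{k+1}/2 .
\]
Lemma \ref{facts}$(b)$ gives $\nu_{k+1}\le\nu_k+C/\delta_{k+1}$, and therefore $\nu_k\le C'/\delta_k$, with random constants. By (\ref{tails}), a jump of $X$ larger than $2L_n\delta_k$ can occur only at a reset of $a_k$. Since $\delta_k$ is geometric, $hN_X(h)$ is bounded. Summing over dyadic ranges of jump sizes completes $(i)$.

The function $a_{k+1}-a_k$ takes values in $[0,\delta_k]$ and has at most $\nu_{k+1}$ jumps. Its $p$-variation seminorm is thus $O(\delta_k^{1-1/p})$, which is summable for $p>1$. No stage that uses a set $O_m$ extends beyond $\tau$. This proves $(ii)$.

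\emph{Step 5: non-uniqueness.} Stop the construction at time $\tau$ and take $n>|Y(\tau)|+\|f\|+1$. By Step 1 and Lemma \ref{facts}$(a)$, $\Phi_n(\tau,Y(\tau),\cdot)$ takes both signs on each of two rational open intervals $J,J'$ with disjoint closures in $(0,\tau_0)$. By Lemma \ref{cover}, for large $k_0$ both contain a point of $S_{k_0}'$ where $|\Phi_n|<\rho_{k_0}$. We also require $L_n\rho_{k_0}\le1/(2M)$ and $2\delta_{k_0}<\operatorname{dist}(J,J')$. Taking the first such $(n,J,J',k_0)$ in an enumeration makes the choice measurable.

Run Step 2 from time $\tau$, once with $a_{k_0}\in\overline J$ and once with $a_{k_0}\in\overline{J'}$, and then continue as before. Both stages have positive length by (\ref{dur}). On their common part the two functions $\theta$ differ, by (\ref{tails}), and so do the two solutions.
\end{proof}

\begin{corollary}\label{test}
Assume $(A_1)$--$(A_4)$ and fix a relaxed control. Let $\varphi:[0,\infty)\to[0,\infty)$ be convex with $\varphi(0)=0$. If
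\[
\int_0^1\frac{\varphi(h)}{h^2}\,dh<\infty,
\]
there is a c\`adl\`ag solution with $\sum_{t\le T}\varphi(|X(t)-X(t-)|)<\infty$ q.s. If the integral diverges, then for every solution, q.s., $\sum_{t\in I}\varphi(\osc X(t))=\infty$ on every nondegenerate interval $I\subset[\tau,T]$.
\end{corollary}

\begin{proof}
The sequence $\psi_n=2^n\varphi(2^{-n})$ is nonincreasing, and the integral is finite exactly when $\sum\psi_n<\infty$. For the solution of Theorem \ref{upper}, the jumps in $[2^{-n-1},2^{-n})$ contribute $O(\psi_n)$. This proves the first assertion.

For the second, put $v_0=V_X(1,I)$, and for $n\ge1$ let $v_n$ be the sum of the values of $\osc X$ on $I$ that lie in $[2^{-n},2^{1-n})$. The sum in question is at least $\sum\psi_nv_n$. By (\ref{lb}), $v_0+\dots+v_n\ge c(n+1)-C$ for all $n$, with $c>0$. Summation by parts gives $\sum_{n\le N}\psi_nv_n\ge c\sum_{n\le N}\psi_n-C\psi_0\to\infty$.
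\end{proof}

\begin{remark}
This is the test for the jumps of a Cauchy process. In particular, their $p$-th powers can be made summable exactly when $p>1$. For the control problem of \cite{ebrk} with the neutral term (\ref{Q}), under $(A_1)$--$(A_4)$, no control has a continuous state, and no control determines a unique c\`adl\`ag state. We do not decide whether c\`adl\`ag solutions can be continued beyond $2\tau_0$.
\end{remark}

\section{Numerical analysis: the Euler--Maruyama method}\label{num}

The scheme of \cite{ebrk} is implicit in the neutral term and interpolates the past linearly. We consider it for $b=\gamma=0$ and $\sigma=1$, so that $Y=\eta(0)-Q(\eta)+B$. Let $\Delta=\tau_0/N$ and $t_i=i\Delta\le T$. Put $X^\Delta=\eta$ on $[-\tau,0]$, and let $X^\Delta(t_i)$ be any root $x$ of
\[
x-\kappa X^\Delta(t_i-r(x))=Y(t_i),
\]
where $X^\Delta$ is linear between the nodes. A root exists by the intermediate value theorem. Write $d_i=|X^\Delta(t_{i+1})-X^\Delta(t_i)|$.

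\begin{proposition}
Assume $(A_2)$, $(A_3)$, $b=\gamma=0$ and $\sigma=1$. There is $c>0$, and q.s.\ there is $h_1\in(0,1)$, such that for every choice of the roots
\[
\sum_{i:\ d_i\ge h}d_i\ \ge\ c\log(1/h)\qquad\text{whenever }\Delta^{1/3}\le h\le h_1 .
\]
In particular, $\max_id_i\ge h_1$ for all small $\Delta$.
\end{proposition}

\begin{proof}
The scheme is exact at the nodes in $[0,\tau_0]$. By H\"older continuity, $|\kappa X^\Delta-f|=O(\Delta^{2/5})$ on $[-\tau,\tau_0]$. All roots lie in $(-n,n)$ if $n>\|Y\|+\|f\|$.

Put $\theta(t)=t_i-r(X^\Delta(t_i))$ for $t_i\le t<t_i+\Delta$, and let $I=[(\tau+T)/2,T]$. For small $\Delta$ and $t\in I$ we have $(T-\tau)/4\le\theta(t)\le\tau_0$ and
\[
f(\theta(t))+Y(t)=g_n(t-\theta(t))+O(\Delta^{2/5}),
\]
uniformly in the choice of roots. Take $W,q$ from Lemma \ref{clock}, and put $h'=2q_+\|r'\|h$. If $h_1$ is small and $\Delta^{1/3}\le h\le h_1$, then $\widetilde\theta=q\circ\theta\circ q^{-1}$ satisfies (\ref{match}) on $q(I)$, with a fixed $L$ and with $h'$ in place of $h$. Proposition \ref{brown} gives
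\[
V_{\widetilde\theta}(h',q(I))\ge c_0q_-|I|\log(1/h').
\]
The jump of $\widetilde\theta$ at $q(t_{i+1})$ is at most $q_+(\Delta+\|r'\|d_i)$, and $q_+\Delta\le h'/2$ if $h_1$ is small. So a jump of size $x\ge h'$ forces $d_i\ge x/(2q_+\|r'\|)\ge h$. Summing over these jumps proves the bound. Taking $h=h_1$ gives the last assertion.
\end{proof}

\end{document}
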